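# Parseval's Identity for Optimal Transport between Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered transport cost between two scalar Gaussian stationary processes splits exactly over the channels of a filter bank, because one coupling is optimal for every filter. We ask which other processes have this property. Let one process be Gaussian, and let the other be any ergodic signal in an arbitrarily weak regular noise. We show that the cost splits over a single non-resonant pair of filters only if the second process is a Gaussian process plus an independent process of zero entropy. The converse holds in the scalar case, and the multivariate case is characterized as well. For weakly mixing scalar processes outside this class, the optimal coupling determines a rational weight up to a constant factor.

## I. Introduction

Gray, Neuhoff and Shields [1] extended the quadratic transport distance $d$ to stationary processes and computed it for scalar Gaussian ones. Zorzi [2] passed the difference of the two processes through a filter $H$ before measuring it. For multivariate Gaussian processes he obtained, with $\Omega=H^*H$, a weighted form of the Hellinger distance of [3]:

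$$d_\Omega(x,y)^2=\operatorname{tr}\int_{\mathbb T}\Omega\Phi_x+\Omega\Phi_y-2\big(\Phi_y^{1/2}\Omega\Phi_x\Omega\Phi_y^{1/2}\big)^{1/2}.$$

In the scalar case this expression is linear in $\Omega$. For instance, the filters $H_\pm=(1\pm e^{-j\vartheta})/2$ give

$$d(x,y)^2=d(H_+x,H_+y)^2+d(H_-x,H_-y)^2. \tag{1}$$

For general processes only "$\geq$" is clear, since the two channels may prefer different couplings.

This note determines when equality holds. Let $x$ be Gaussian, and let $y$ be an ergodic signal in regular additive noise. We prove that *(1) holds if and only if $y$ is the sum of a Gaussian process with a spectral density and an independent process of zero entropy*. Theorem 3.1 treats general pairs of matrix weights. The signal needs no mixing rate, no density and no moment beyond the second. The conclusion depends on stationarity: any finite random vector with independent entries has a coupling with the standard Gaussian vector that is optimal for all diagonal weights.

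Earlier work on non-Gaussian stationary transport keeps the cost fixed. Fang and Zhu [4] give a spectral lower bound, and Rüschendorf and Sei [5] give sufficient conditions for a shift-equivariant map to be optimal. Kolesnikov and Zaev [6] construct optimal maps onto Gaussian white noise under a uniform bound on the dependence between adjacent blocks, among other conditions. As a tool, we prove existence and uniqueness of such a map assuming only a finite differential entropy rate.

The closest work on varying the cost is by Peyré, Poon and Tron [7]. They identify a bilinear cost in finite dimension when the transport map satisfies a curvature condition. Our comparison of two Hessians is in the same spirit, but we assume nothing about the map and determine all exceptional processes. The outcome resembles blind deconvolution, where non-Gaussianity makes a filter identifiable [8].

Section II describes optimal couplings for one weight. Section III treats two weights and contains the main theorem. Section IV gives examples, and Section V concludes.

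*Notation.* Processes are indexed by $\mathbb Z$, and those considered together are jointly strictly stationary. Unless otherwise stated, they are $\mathbb R^m$-valued with zero mean and finite variance. A *factor* of a process is a measurable shift-equivariant function of it. *White noise* means an i.i.d. standard Gaussian process. We identify $K(\vartheta)=\sum_kK_ke^{-jk\vartheta}$, where the $K_k$ are real matrices, with a filter and with the infinite matrix $(K_{t-r})$. Integrals over $\mathbb T$ are normalized, and $\mathcal S_m^+$ is the set of bounded and coercive spectral densities. A *weight* is a function $\Omega=\Omega^*\ge0$ with summable coefficients, such as $H^*H$ for a BIBO filter $H$. The positive definite weights form the set $\mathcal W_+$; by Wiener's lemma their inverses are weights. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|^2=\mathbb E|\cdot|^2$.

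## II. Transportation distance from a Gaussian process

From now on $x$ is Gaussian with $\Phi_x\in\mathcal S_m^+$. For an arbitrary process $y$ and a weight $\Omega$, let

$$d_\Omega(x,y)^2=\min\ \mathbb E\big[(x-y)_0^T(\Omega(x-y))_0\big],$$

where the minimum is over all stationary couplings. Thus $d=d_I$ and $d_{H^*H}(x,y)=d(Hx,Hy)$. It is equivalent to maximize $\mathbb E[x_0^T(\Omega y)_0]$, and we call the maximum $C$. It is attained because the couplings form a weakly compact set on which the objective is continuous.

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$, and let $\Omega_n$ be the corresponding block Toeplitz section of $\Omega$. Let $C_n$ be the maximum of $\mathbb E[X^T\Omega_nY]$ over couplings of these two vectors. The following argument goes back to [1].

**Lemma 2.1.** *$C_n=nC+o(n)$.*

*Proof.* Restricting an optimal stationary coupling gives $C_n\ge nC-o(n)$. Conversely, concatenate independent copies of an optimal block coupling and choose the origin uniformly in a block. This gives a stationary pair with objective $C_n/n$. As $n\to\infty$, its weak limit points are couplings of $x$ and $y$. The one-time marginals are fixed and the coefficients of $\Omega$ are summable, so the objective passes to the limit. ∎

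For a finite-valued process $\xi$ and any process $v$, let $\mathsf h(\xi|v)$ be the Shannon entropy of $\xi_0$ given $\xi_{<0}$ and the whole of $v$. We use Pinsker's formula and a continuity bound [9]:

$$\mathsf h(\xi,\eta|v)=\mathsf h(\eta|v)+\mathsf h(\xi|v,\eta),\qquad \mathsf h(\xi|v)\le \mathsf h(\eta|v)+\operatorname{Ent}(\xi_0|\eta_0). \tag{2}$$

We say that $y$ has *zero entropy given $v$* if $\mathsf h(\xi|v)=0$ for every finite-valued factor $\xi$ of $(v,y)$. For constant $v$ this is zero Kolmogorov–Sinai entropy. The next lemma is a standard disjointness property.

**Lemma 2.2.** *Let $y$ have zero entropy given $v$. Let $\nu$ be i.i.d., or Gaussian with a spectral density. If $\nu$ is independent of $v$, then it is independent of $(v,y)$.*

*Proof.* Suppose first that $\nu$ is i.i.d. Let $\eta_t$ be a finite quantization of $\nu_t$, and let $\xi$ be a finite-valued factor of $y$. By (2),

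$$\mathsf h(\eta|v,\xi)=\mathsf h(\xi,\eta|v)\ge\mathsf h(\eta|v)=\operatorname{Ent}(\eta_0).$$

Hence each $\eta_t$ is independent of $(\eta_{<t},v,\xi)$. Refining $\eta$ and $\xi$ proves the claim.

If $\nu$ is Gaussian, add a white noise $\nu'$ independent of everything. Applying the first case to the whitened version of $\nu+\nu'$ shows that $\nu+\nu'$ is independent of $(v,y)$. Dividing conditional characteristic functions by that of $\nu'$ gives the same for $\nu$. ∎

**Proposition 2.1.** *Let $(x,y)$ be optimal for $\Omega\in\mathcal W_+$. Then $y$ is uncorrelated with every scalar white noise independent of $x$, and $y$ has zero entropy given $x$.*

*Proof.* Let $\gamma$ be such a noise. Fix $a\in\mathbb R^m$ and $k\in\mathbb Z$, and put $\nu=\Omega^{-1}(a\gamma_{\cdot+k})$. Choose $\lambda>0$ with $\lambda^2\Phi_\nu\le\Phi_x$. Let $\nu'$ be Gaussian, independent of everything, with spectral density $\Phi_x-\lambda^2\Phi_\nu$. For every $\delta$, the process

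$$x\cos\delta+(\lambda\nu+\nu')\sin\delta$$

has the law of $x$. The objective is maximal at $\delta=0$, so

$$0=\mathbb E[\nu_0^T(\Omega y)_0]=\mathbb E[\gamma_k\,a^Ty_0].$$

This is the first claim.

Next, let $\xi_t$ be a finite quantization of $y_t$, and put $\mathcal F_t=\sigma(x,\xi_{\le t})$. Define

$$\mu_t=\mathbb E[a^Ty_{t+k}|\mathcal F_t]-\mathbb E[a^Ty_{t+k}|\mathcal F_{t-1}].$$

Let $\gamma_t$ be the Gaussian quantile transform of $\mu_t$ with respect to its conditional law given $\mathcal F_{t-1}$. Atoms are split using auxiliary independent uniform variables $\omega_t$. Then $\gamma_t$ is standard Gaussian and independent of $\mathcal F_{t-1}\vee\sigma(\omega_{<t})$. Hence $\gamma$ is a white noise independent of $x$, and

$$0=\mathbb E[\gamma_0\,a^Ty_k]=\mathbb E[\gamma_0\mu_0].$$

Given $\mathcal F_{-1}$, the centered variable $\mu_0$ is a nondecreasing function of $\gamma_0$. It must therefore vanish. Since $a$ and $k$ are arbitrary, $\mathbb E[y_0|\mathcal F_\infty]=\mathbb E[y_0|\mathcal F_{-\infty}]$.

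Now refine the quantization along a generating sequence. The left side converges to $y_0$, while the shift-invariant fields $\mathcal F_{-\infty}$ increase and contain $\sigma(x)$. Their union therefore generates $\sigma(x,y)$.

If a finite-valued process $\eta$ is $\mathcal F_{-\infty}$-measurable, then $\mathsf h(\xi,\eta|x)=\mathsf h(\xi|x)=\mathsf h(\xi|x,\eta)$. Pinsker's formula gives $\mathsf h(\eta|x)=0$. The continuity bound in (2) extends this to all finite-valued factors of $(x,y)$. ∎

We need two results on Brenier maps. Let $\nabla\psi$ transport a smooth density $e^{-V}$ with finite second moment to a smooth density $e^{-V'}$, where $\nabla^2V\le\beta I$ and $\nabla^2V'\ge\kappa I>0$.

- By Caffarelli's theorem [10], [11, Thm. 1], $\nabla\psi$ is $\sqrt{\beta/\kappa}$-Lipschitz.
- By Kolesnikov's theorem [12, Thm. 3.1], $\kappa\int|\nabla^2\psi|^2e^{-V}$ is at most the Fisher information $J=\int|\nabla V|^2e^{-V}$.

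Let $\Omega\in\mathcal W_+$, and let $c^2I$ bound the covariance of $\Omega_nX$ for all $n$. Put $Y^\sigma=Y+\sigma N$, where $N$ is an independent standard Gaussian vector. Its density satisfies $\nabla^2V\le\sigma^{-2}I$. The Brenier map $\nabla\psi_{n,\sigma}$ from $Y^\sigma$ to $\Omega_nX$ therefore obeys

$$\operatorname{Lip}(\nabla\psi_{n,\sigma})\le c/\sigma,\qquad \|\nabla^2\psi_{n,\sigma}(Y^\sigma)\|^2\le c^2J(Y^\sigma). \tag{3}$$

Call a sequence of block couplings *asymptotically optimal* if $\mathbb E[X^T\Omega_nY]=C_n-o(n)$. Let $\mathsf S$ denote differential entropy. By subadditivity, the rate $\bar{\mathsf S}(y)=\lim\mathsf S(Y)/n$ equals $\inf_n\mathsf S(Y)/n$.

**Proposition 2.2.** *Let $\Omega\in\mathcal W_+$ and $\bar{\mathsf S}(y)>-\infty$. If $(X,Y)$ and $(X',Y)$ are asymptotically optimal and defined on a common space, then $\|X-X'\|^2=o(n)$. Consequently the optimal stationary coupling is unique, and in it $x$ is a factor of $y$.*

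*Proof.* Let $\delta=W_2(Y,Y^\sigma)$. We use the speed bound for the heat flow [13], the Cauchy–Schwarz inequality and de Bruijn's identity:

$$\delta^2\le\Big(\tfrac12\int_0^{\sigma^2}J(Y^{\sqrt\tau})^{1/2}d\tau\Big)^2\le\frac{\sigma^2}{2}\big(\mathsf S(Y^\sigma)-\mathsf S(Y)\big).$$

For fixed $n$, upper semicontinuity of entropy gives $\limsup_{\sigma\to0}\mathsf S(Y^\sigma)\le\mathsf S(Y)$. Since the rate is an infimum over $n$, it is also upper semicontinuous as $\sigma\to0$. Hence

$$\lim_{\sigma\to0}\ \limsup_{n\to\infty}\ \frac{\delta}{\sigma\sqrt n}=0. \tag{4}$$

On an extension of the space, take $Y'$ with the law of $Y^\sigma$ and $\|Y-Y'\|=\delta$. Write $\psi=\psi_{n,\sigma}$. We follow the usual stability argument for Lipschitz transport maps [14]. By (3), the convex conjugate $\psi^*$ satisfies

$$\psi^*(u)+\psi(v)-u^Tv\ge\frac{\sigma}{2c}|u-\nabla\psi(v)|^2.$$

Take $u=\Omega_nX$ and $v=Y'$. The expectation of the left side is the optimality gap of $(X,Y')$. Replacing $Y$ by $Y'$ changes both the objective and its maximum by at most $c\sqrt{nm}\,\delta$. For fixed $\sigma$ we obtain

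$$\|\Omega_nX-\nabla\psi(Y')\|^2\le4c^2\sqrt{nm}\,\delta/\sigma+o(n).$$

The same bound holds for $X'$. The triangle inequality, (4) and the coercivity of $\Omega$ prove the first claim.

Join two optimal stationary couplings so that they are conditionally independent given $y$. By Lemma 2.1 and the first claim, $x=x'$ almost surely. This proves uniqueness. Taking two copies of the same coupling shows that $x$ is a function of $y$. ∎

## III. Transportation through a bank of filters

Let $\Omega_1,\Omega_2$ be weights with $\Omega=\Omega_1+\Omega_2\in\mathcal W_+$. We study the identity

$$d_\Omega(x,y)^2=d_{\Omega_1}(x,y)^2+d_{\Omega_2}(x,y)^2. \tag{5}$$

The cost is linear in the weight, so (5) holds exactly when some coupling is optimal for both $\Omega_1$ and $\Omega_2$.

**Assumption A.** The process $y$ is ergodic and $y=s+w$, where $w=W\varepsilon$ and:

- the signal $s$ is any process independent of $\varepsilon$;
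- $W$ and $W^{-1}$ are bounded on $\mathbb T$;
- $\varepsilon$ is i.i.d. with a continuous density $p$ of finite Fisher information, and the set $\{p>0\}$ is connected.

This covers any ergodic signal in Gaussian or Laplace white noise of any positive power. With $s=0$ it covers non-Gaussian linear processes.

Put $R=\Omega_1\Omega^{-1}$, whose eigenvalues lie in $[0,1]$. Call $\alpha\in(0,2\pi)$ a *resonance* if $R(\vartheta)$ and $R(\vartheta+\alpha)$ share an eigenvalue for a set of $\vartheta$ of positive measure. Let $U$ be the unitary shift operator on the square integrable functions of $y$.

**Assumption B.** There are at most countably many resonances $\alpha$, and for none of them is $e^{j\alpha}$ an eigenvalue of $U$.

The filters in (1) give $R=\cos^2(\vartheta/2)I$, which has no resonances.

We first check that Proposition 2.2 applies. Write $Y^\sigma=B\varepsilon+Z$, where $Z$ is independent of $\varepsilon$ and $B$ consists of $n$ block rows of $W$. Then $BB^T\ge c_0I$ uniformly in $n$. Put $Q=(BB^T)^{-1}B$ and $\rho_t=\nabla\log p(\varepsilon_t)$. Integration by parts in each $\varepsilon_t$ gives

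$$\mathbb E[\nabla f(Y^\sigma)]=-\mathbb E[f(Y^\sigma)Q\rho]$$

for test functions $f$. The score of $Y^\sigma$ is thus $\mathbb E[Q\rho|Y^\sigma]$, and

$$J(Y^\sigma)\le |Q|^2J(p)\le nmJ(p)/c_0. \tag{6}$$

Stam's inequality [15] reads $\mathsf S(Y^\sigma)\ge\frac{nm}2\log\big(2\pi e\,nm/J(Y^\sigma)\big)$. Letting $\sigma\to0$ gives $\bar{\mathsf S}(y)>-\infty$. In an optimal coupling, $x$ is therefore a function of $(s,\varepsilon)$.

We now differentiate this function. For square integrable functions $u,u'$ of $(s,\varepsilon)$, write $\partial_ru=u'$ if

$$\mathbb E\Big[Z\,u\,\frac{\nabla f(\varepsilon_r)^T}{p(\varepsilon_r)}\Big]=-\mathbb E\Big[Z\,u'\,\frac{f(\varepsilon_r)}{p(\varepsilon_r)}\Big]$$

for all $f\in C_c^\infty(\{p>0\})$ and all bounded functions $Z$ of $(s,\varepsilon_{\ne r})$. This derivative is unique, and its graph is weakly closed in $L^2\times L^2$. Since $\{p>0\}$ is connected, $\partial_ru=0$ means that $u$ does not depend on $\varepsilon_r$.

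A *stationary array* is a family $D=(D_{tr})$ of random $m\times m$ matrices, measurable with respect to $y$, such that

$$D_{t+1,r+1}=UD_{tr},\qquad\sum_r\|D_{0r}\|^2<\infty.$$

These arrays form a Hilbert space. Right multiplication by $W$ is bounded and invertible on it. Left multiplication by a filter with summable coefficients is bounded.

**Lemma 3.1.** *Under Assumption A, let $(x,y)$ be optimal for $\Omega\in\mathcal W_+$. There is a stationary array $D$ with $D_{tr}=D_{rt}^T$ such that $\partial_r(\Omega x)_t=(DW)_{tr}$ for all $t,r$.*

*Proof.* Take $\sigma=1/n$ and $X'=\Omega_n^{-1}\nabla\psi_{n,\sigma}(Y^\sigma)$. The coupling $(X',Y^\sigma)$ is optimal and $\|Y-Y^\sigma\|^2=o(n)$, so $(X',Y)$ is asymptotically optimal. Proposition 2.2 gives $\|X-X'\|^2=o(n)$.

The function $\phi_n(v)=\mathbb E\,\psi_{n,\sigma}(v+\sigma N)$ is smooth with bounded Hessian. Jensen's inequality, (3) and (6) give

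$$\|\Omega_nX-\nabla\phi_n(Y)\|^2=o(n),\qquad\|\nabla^2\phi_n(Y)\|^2=O(n). \tag{7}$$

Average over the intervals $\Lambda\subset\mathbb Z$ of length $n$:

$$u^n_t=\frac1n\sum_{\Lambda\ni t}\nabla_t\phi_n(y_\Lambda),\qquad D^n_{tr}=\frac1n\sum_{\Lambda\ni t,r}\nabla^2_{tr}\phi_n(y_\Lambda).$$

The array $D^n$ is stationary and symmetric, and the chain rule gives $\partial_ru^n_t=(D^nW)_{tr}$.

Summability of the coefficients of $\Omega$ gives $\sum_{t=1}^n\|(\Omega_nX)_t-(\Omega x)_t\|^2=o(n)$. Together with (7) and Jensen's inequality, this shows that $u^n_t\to(\Omega x)_t$ in $L^2$. Likewise,

$$\sum_r\|D^n_{0r}\|^2\le\frac1n\|\nabla^2\phi_n(Y)\|^2=O(1).$$

Any weak limit point of $D^n$ has the required properties. ∎

The next lemma uses ergodicity. It is related to the control of relative commutants in crossed products by mixing actions [16].

**Lemma 3.2.** *Let $y$ be ergodic and let Assumption B hold. A stationary array satisfying $RD=DR^T$ is deterministic.*

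*Proof.* Put $G_k=D_{0,-k}$. The entry $(0,-k)$ of the equation is

$$\sum_lR_lU^{-l}G_{k-l}=\sum_lG_lR_{l-k}^T.$$

By the spectral theorem, represent $U$ as multiplication by $e^{j\alpha(\lambda)}$ on an $L^2$ space with variable $\lambda$, where $\alpha(\lambda)\in[0,2\pi)$. The Fourier transform in $k$ gives

$$R(\vartheta+\alpha(\lambda))\,G(\vartheta,\lambda)=G(\vartheta,\lambda)\,R(\vartheta)^*$$

almost everywhere. This Sylvester equation forces $G(\vartheta,\lambda)=0$ unless $R(\vartheta+\alpha(\lambda))$ and $R(\vartheta)$ share an eigenvalue.

By Assumption B, the set of $\lambda$ for which $\alpha(\lambda)$ is a resonance is null. Hence $G$ is supported on $\{\alpha(\lambda)=0\}$. Thus $UG_k=G_k$, and ergodicity makes each $G_k$ constant. ∎

**Theorem 3.1.** *Under Assumptions A and B, identity (5) holds if and only if both of the following conditions hold:*

1. *$y$ has the law of $g+z$, where $g$ is Gaussian with a spectral density and $z$ is an independent process of zero entropy;*
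2. *the Gaussian pair $(x,g)$ satisfies (5).*

*Condition 2 is automatic if $R$ is a scalar function times $I$, and in particular if $m=1$. Moreover, (5) implies that $\varepsilon$ is Gaussian and that $g$ and $z$ can be taken to be factors of $y$.*

*Proof.* We start with sufficiency. Under condition 1, every coupling of $x$ and $y$ extends to a stationary triple $(x,g,z)$. By Lemma 2.2, $z$ is independent of $x$. It is also independent of $g$, so the cross terms in the cost vanish. Conversely, an independent $z$ can be added to any coupling of $x$ and $g$. For every weight $\Omega'$ we thus have

$$d_{\Omega'}(x,y)^2=d_{\Omega'}(x,g)^2+\mathbb E[z_0^T(\Omega'z)_0]. \tag{8}$$

The last term is linear in $\Omega'$. Under condition 1, (5) is therefore equivalent to condition 2.

As in [2], the cost for $(x,g)$ depends only on the cross spectral density. The only constraint on it is pointwise positivity of the joint spectrum. Two admissible cross spectra can be spliced along any symmetric set of frequencies. Hence an $\Omega$-optimal one is at least as good as any competitor at almost every frequency. If $R$ is scalar, it is then also optimal for $R\Omega$ and $(I-R)\Omega$, which gives condition 2.

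It remains to derive condition 1 and the last assertion from (5). The $\Omega$-optimal coupling is then optimal for $\Omega_1$, and hence for $\Omega+\Omega_1\in\mathcal W_+$.

*Step 1: $x$ is affine in the noise.* Let $D$ and $D'$ be the arrays of Lemma 3.1 for $\Omega$ and $\Omega+\Omega_1$. Differentiating $(\Omega+\Omega_1)x=(I+R)\Omega x$ gives $D'W=(I+R)DW$. Thus $RD=D'-D$ is symmetric, that is, $RD=DR^T$.

By Lemma 3.2, $M=\Omega^{-1}D$ is a deterministic filter with square summable coefficients. The process $b=x-Mw$ satisfies $\partial_rb_t=0$ for all $r,t$. So $b_t$ is measurable with respect to $\sigma(s,\varepsilon_r:|r|>n)$ for every $n$. Since $\varepsilon$ is i.i.d. and independent of $s$, we obtain

$$x=Mw+b,\qquad b\text{ a factor of }s. \tag{9}$$

*Step 2: the noise is Gaussian.* Cramér's theorem says that two independent variables with a Gaussian sum are both Gaussian. By (9), $b$ is Gaussian.

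Put $K=MW$, and let $\mathcal V\subset\mathbb R^m$ be the span of the ranges of all $K_t^T$. A finite sum $\sum_ta_t^Tx_t$ equals $(\sum_tK_t^Ta_t)^T\varepsilon_0$ plus a term independent of $\varepsilon_0$. Hence $v^T\varepsilon_0$ is Gaussian for every $v\in\mathcal V$.

Suppose that a unit vector $a$ is orthogonal to $\mathcal V$, and put $P=I-aa^T$. Then $x$ is a function of $(s,P\varepsilon)$. Let $\gamma_t$ be the Gaussian quantile transform of $a^T\varepsilon_t$ given $P\varepsilon_t$. This is a white noise independent of $(s,P\varepsilon)$, and hence of $x$. Moreover, $\mathbb E[\varepsilon_0\gamma_0]=\kappa a$ with $\kappa>0$. Proposition 2.1 gives

$$0=\mathbb E[y_t\gamma_0]=\kappa W_ta\quad\text{for all }t,$$

which contradicts the invertibility of $W$. Therefore $\mathcal V=\mathbb R^m$ and $\varepsilon$ is Gaussian.

*Step 3: the decomposition.* Now $(w,b,x)$ is jointly Gaussian and $\Phi_x=M\Phi_wM^*+\Phi_b$. In particular, $M$ is bounded. The regression residual

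$$\nu=w-\Phi_wM^*\Phi_x^{-1}x$$

is independent of $x$. By Proposition 2.1 and Lemma 2.2, it is independent of $(x,y)$.

Let $g=Ax$ be the linear projection of $y$ on $x$, so that $A=\Phi_{yx}\Phi_x^{-1}$ is square integrable. Since $\Phi_{yw}=\Phi_w$,

$$0=\Phi_{y\nu}=(I-AM)\Phi_w.$$

Thus $AM=I$ and $g=w+Ab$. It follows that $z=y-g=s-Ab$ is a factor of $s$. Both $g$ and $z$ are also factors of $y$, because $x$ is.

*Step 4: $z$ is independent of $x$ and has zero entropy.* Let $f$ be a bounded function of $z$. The pairs $(w,b)$ and $(x,\nu)$ generate the same $\sigma$-field. Also, $w$ is independent of $(z,b)$, and $\nu$ is independent of $(z,x)$. Hence

$$\mathbb E[f|b]=\mathbb E[f|w,b]=\mathbb E[f|x,\nu]=\mathbb E[f|x]. \tag{10}$$

Let $\mathcal H_x$ and $\mathcal H_b$ be the closed linear spans of the two processes. An element of $\mathcal H_x$ has the form $(Lx)_0=(LMw)_0+(Lb)_0$ for a square integrable row filter $L$. It lies in $\mathcal H_b$ only if $LM=0$, which forces $L=0$ because $M$ is invertible almost everywhere. So $\mathcal H_x\cap\mathcal H_b=\{0\}$.

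For $k\ge1$, the $k$-th Wiener chaos component of (10) belongs to

$$\mathcal H_x^{\otimes k}\cap\mathcal H_b^{\otimes k}=(\mathcal H_x\cap\mathcal H_b)^{\otimes k}=\{0\};$$

see [17] for the chaos decomposition. Thus (10) is constant, and $z$ is independent of $x$, hence of $g$. By this independence and Proposition 2.1, every finite-valued factor $\xi$ of $z$ satisfies $\mathsf h(\xi)=\mathsf h(\xi|x)=0$. ∎

**Corollary 3.1.** *Let $y$ be weakly mixing and satisfy Assumption A. Suppose that $\varepsilon$ is not Gaussian, or that $y$ is not of the form in condition 1. If rational weights $\Omega_1,\Omega_2\in\mathcal W_+$ have the same optimal coupling, then $\det(\Omega_1-\lambda\Omega_2)\equiv0$ for some constant $\lambda>0$.*

*In particular, for $m=1$ the optimal coupling determines a rational weight up to a constant factor. The function $\Omega\mapsto d_\Omega(x,y)^2$ is then strictly concave on every segment joining two non-proportional rational weights in $\mathcal W_+$.*

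*Proof.* Weak mixing means that $U$ has no eigenvalue other than $1$. By Theorem 3.1, there must be infinitely many resonances.

The resultant of the characteristic polynomials of $R(\vartheta)$ and $R(\vartheta+\alpha)$ is rational in $(e^{j\vartheta},e^{j\alpha})$. It vanishes for all $\vartheta$ at each resonance, so it vanishes identically. Fixing $\vartheta$ shows that some eigenvalue of $R(\vartheta)$ is an eigenvalue of $R$ at every frequency. It lies in $(0,1)$, which gives the first claim.

The squared distance is a minimum of linear functions of the weight, and hence concave. If it is affine on a segment, then the endpoints satisfy (5) and have the same optimal coupling. ∎

## IV. Examples

In this section $m=1$, and $x$ and $\varepsilon$ are white noises.

*Example 1 (the zero-entropy term is needed).* Consider the chirp

$$z_t=\sqrt2\cos 2\pi(\beta t^2+\omega t+\omega'),$$

where $\beta$ is irrational and $\omega,\omega'$ are independent and uniform on $[0,1]$. It is ergodic, has zero entropy and has a flat spectrum. For $y=z+\sigma\varepsilon$, formula (8) gives

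$$d_\Omega(x,y)^2=\big(1+(1-\sigma)^2\big)\int_{\mathbb T}\Omega.$$

So (1) holds, although the distance exceeds its Hellinger value.

Now replace $z$ by independent fair signs. The spectrum of $y$ is unchanged. However, $y$ is now i.i.d. and non-Gaussian, so it has no nonconstant factor of zero entropy. By Theorem 3.1, (1) fails for every $\sigma>0$.

*Example 2 (a resonance that is an eigenvalue).* Let $y_t=a_t\varepsilon_t$, where $a_t$ alternates between $1$ and $2$ with an independent fair random phase. This process satisfies Assumption A, since a white noise can be split off it.

Let $\Omega$ have only even lags. In every coupling, $x$ is independent of $a$ by Lemma 2.2. Conditioning on $a$ and applying the Cauchy–Schwarz inequality to the even samples gives

$$\mathbb E[x_0(\Omega y)_0\,|\,a]\le a_0\int_{\mathbb T}\Omega,$$

with equality for $x=\varepsilon$. Hence (5) holds for the filters $(1\pm e^{-2j\vartheta})/2$, whose only resonance is $\pi$.

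Yet condition 1 fails. Otherwise both $g$ and $\varepsilon$ would be independent of the zero-entropy pair $(z,a)$. This would give $z=\mathbb E[y|z,a]=0$, whereas $y$ is not Gaussian.

*Example 3 (a continuum of resonances).* Let $\Omega=1$, and let $\Omega_1$ be constant on a symmetric band $E$. Let $s$ be an independent sequence of fair signs passed through the ideal filter with passband $E$, and put $y=s+\varepsilon$.

The components of $y$ inside and outside $E$ are independent, as are those of $x$. Couple the inside components optimally and identify the outside ones. This coupling is optimal for both weights, so (5) holds.

Again condition 1 fails. Indeed, $y$ is a factor of an i.i.d. process, so Lemma 2.2 would give $z=\mathbb E[y|z]=0$. But $y$ is not Gaussian, by Cramér's theorem. Neither part of Assumption B can therefore be omitted.

## V. Conclusions

For scalar signals in regular noise, Parseval's identity for one non-resonant pair of filters characterizes the Gaussian processes, up to an independent summand of zero entropy. For all other such processes, the two filters have no optimal coupling in common.

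The noise in Assumption A may be arbitrarily weak, but the proof uses it to differentiate the optimal map and to identify the Gaussian component. We have not determined whether Theorem 3.1 holds for every ergodic process without this assumption.
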